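\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\St}{\mathfrak{S}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sco}{\sigma\textrm{-}\mathrm{co}\,}
\newcommand{\cco}{\overline{\mathrm{co}}\,}

\begin{document}

\title{The Alicki-Fannes-Winter technique for purifications: convex hulls and the entanglement cost beyond finite entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We develop a version of the Alicki-Fannes-Winter technique in which the auxiliary states are superpositions of purifications. It gives two results for infinite-dimensional systems.

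First, let $f$ be a nonnegative lower semicontinuous function of a quantum state that is affine up to an error $O(\sqrt{p(1-p)})$. Then the convex hull of $f$ over countable ensembles is lower semicontinuous. In particular, the c-squashed entanglement is lower semicontinuous on the set of all bipartite states. This was an open problem.

Second, the entanglement cost equals the regularized entanglement of formation, is lower semicontinuous and has a strong converse at every state with finite entanglement of formation that satisfies a moment condition on its energy coherences. Finite skew information for a non-interacting Hamiltonian with a finite partition function is enough. Both marginal entropies may be infinite. Finiteness of the entanglement of formation can be dropped here if and only if an inequality $E_F\leq C(E_C+1)$ holds uniformly over all finite-dimensional states.
\end{abstract}

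\tableofcontents

\section{Introduction}

The Alicki-Fannes-Winter (AFW) technique \cite{AF,W} compares the values of an almost affine function $f$ at two states by means of an identity
\begin{equation}\label{afw}
\rho+\tau_-=\sigma+\tau_+ ,
\end{equation}
where $\tau_\pm$ are positive operators of small trace. Usually they are the positive and negative parts of $\rho-\sigma$. In the quasi-classical version of Shirokov \cite{Sh}, the auxiliary states are built from measures representing $\rho$ and $\sigma$. This gives bounds in which only $\rho$ is constrained. For the Entanglement of Formation (EoF) $E_F$, the constraint is finite rank or finite energy of $\rho_A$, so it forces $S(\rho_A)<+\infty$.

Section 4.5 of \cite{Sh} discusses two results that were limited to states with a finite marginal entropy.

The first is the coincidence of the EoF defined by countable ensembles with the EoF defined by probability measures. Ma, Shirokov and Zhang \cite{MSZ} have since proved this for all states. They use an explicit convex function of the Schmidt coefficients, which ties their proof to the entropy of a marginal state. The same question for the mutual information asks whether the c-squashed entanglement is lower semicontinuous. It is listed as open in \cite{Sh26}. We give a positive answer for every nonnegative lower semicontinuous function that is affine up to an error $O(\sqrt{p(1-p)})$ (Theorem \ref{hull}). This class contains the mutual information (Corollary \ref{csq}).

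The second is the formula
\begin{equation}\label{HHT}
E_C(\rho)=E_F^\infty(\rho)\doteq\lim_{n\to\infty}\frac1n E_F(\rho^{\otimes n})
\end{equation}
for the entanglement cost. Hayden, Horodecki and Terhal \cite{HHT} proved it in finite dimensions. Yamasaki, Kuroiwa, Hayden and Lami \cite{YKHL} proved it when $\min\{S(\rho_A),S(\rho_B)\}<+\infty$, using Shirokov's semicontinuity bound for the EoF. That assumption restricts the populations of the energy levels. We replace it by finiteness of the EoF together with a restriction on the coherences between the levels (Theorem \ref{cost}). The result covers, for example, every state obtained by sending a finite-dimensional state through two arbitrary local channels. We also show that the case of infinite EoF is equivalent to a finite-dimensional problem (Theorem \ref{equiv}).

The proofs of Theorems \ref{hull} and \ref{cost} rest on one choice in (\ref{afw}): we obtain $\tau_\pm$ from superpositions of purifications of $\rho$ and $\sigma$. Then $f$ is automatically finite at $\tau_\pm$, and its values there either cancel or are controlled by the difference of the purifications.

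We do not prove (\ref{HHT}) for all states. We also do not settle the lower semicontinuity of the squashed entanglement and of the conditional entanglement of mutual information, the other two questions listed in \cite{Sh26}.

\section{Preliminaries}

Hilbert spaces are separable and logarithms are natural. Write $\St(\HH)$ for the set of states with the trace norm topology. For a function $f$ on $\St(\HH)$, let $\tilde f(\rho)=(\Tr\rho)f(\rho/\Tr\rho)$, $\tilde f(0)=0$, be its homogeneous extension to positive trace class operators.

The binary entropy $h$ has the homogeneous extension
\[
\tilde h(a,b)=a\ln(1+b/a)+b\ln(1+a/b)\leq 2\sqrt{ab},
\]
which is concave and increasing. Put $g(x)=\tilde h(1,x)$. The von Neumann entropy satisfies
\begin{equation}\label{S}
\tilde S(\rho)+\tilde S(\sigma)\leq\tilde S(\rho+\sigma)\leq\tilde S(\rho)+\tilde S(\sigma)+\tilde h(\Tr\rho,\Tr\sigma).
\end{equation}
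On operators with finite marginal entropies, the conditional entropy $\tilde S(A|B)$ also satisfies (\ref{S}), and $|\tilde S(A|B)_\rho|\leq\tilde S(\rho_A)$. The mutual information $I(A\!:\!B)$ is nonnegative and lower semicontinuous. It is both convex and concave up to the error $h(p)$, with infinite values allowed. See \cite[Section 2]{Sh} for these facts.

\medskip
\noindent\textbf{Amplitudes.} We write a purification of a positive operator $\rho$ as a Hilbert-Schmidt operator $X$ with $XX^*=\rho$, and call $X$ an \emph{amplitude} of $\rho$. Up to zero terms, the countable decompositions $\rho=\sum_x|\psi_x\rangle\langle\psi_x|$ are exactly those of the form
\begin{equation}\label{HJW}
\psi_x=X\xi_x,\qquad \textstyle\sum_x|\xi_x\rangle\langle\xi_x|=I.
\end{equation}
With $|X|=(X^*X)^{1/2}$, we have the Araki-Yamagami inequality \cite{AY} and the Powers-St\o rmer inequality \cite{PS}:
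\begin{equation}\label{AY}
\big\||X|-|Y|\big\|_2\leq\sqrt2\,\|X-Y\|_2,\qquad \|\sqrt\rho-\sqrt\sigma\|_2^2\leq\|\rho-\sigma\|_1 .
\end{equation}

A \emph{weight} is a self-adjoint operator $G\geq I$ on $\HH_A$ with $\Tr e^{-G}\leq1$. For an amplitude $X$ on $\HH_{AB}$ put $\|X\|_G^2=\Tr G(XX^*)_A\in[0,+\infty]$. Where finite, $\|\cdot\|_G$ is a Hilbert norm, and $\|X\|_G\geq\|X\|_2$. The Gibbs variational principle gives
\begin{equation}\label{gibbs}
\tilde S((XX^*)_A)\leq\|X\|_G^2 .
\end{equation}

\medskip
\noindent\textbf{Convex hulls.} For a lower semicontinuous function $f:\St(\HH)\to[0,+\infty]$ let
\[
\sco f(\rho)=\inf\sum_kp_kf(\rho_k),\qquad \cco f(\rho)=\inf\int f\,d\mu .
\]
The first infimum is over countable ensembles with average $\rho$. The second is over Borel probability measures with barycenter $\rho$. The measures with barycenters in a compact set form a weakly compact set \cite{HS}. Hence the second infimum is attained and $\cco f$ is lower semicontinuous. For general $f$ the two hulls can differ \cite{Sh10}.

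\medskip
\noindent\textbf{Entanglement of Formation.} Let $\psi\in\HH_{AB}$ be a vector with squared Schmidt coefficients $\lambda_1\geq\lambda_2\geq\dots$. Put
\[
e(\psi)=\tilde S(\Tr_B|\psi\rangle\langle\psi|),\qquad t_r(\psi)=\textstyle\sum_{j>r}\lambda_j .
\]
The number $t_r(\psi)$ is the squared distance from $\psi$ to the vectors of Schmidt rank at most $r$. We have
\[
\textstyle\sum_j\lambda_j\ln j\leq e(\psi)\leq 2\sum_j\lambda_j\ln j+\|\psi\|^2 .
\]
The lower bound holds because $\lambda_j\leq\|\psi\|^2/j$. The upper bound follows by comparison with the distribution $6/(\pi j)^2$. Summation by parts gives
\begin{equation}\label{tails}
\frac12\sum_{r\geq1}\frac{t_r(\psi)}r\leq e(\psi)\leq2\sum_{r\geq1}\frac{t_r(\psi)}r+\|\psi\|^2,\qquad t_r(\psi)\ln r\leq e(\psi).
\end{equation}

The EoF is $E_F(\rho)=\inf\sum_xe(\psi_x)$, where the infimum is over countable decompositions of $\rho$. By concavity of the entropy, it equals $\sco f$ for $f(\rho)=S(\rho_A)$. It is convex and subadditive under tensor products, and it does not increase on average under local instruments. The limit in (\ref{HHT}) equals the infimum over $n$.

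Expanding $(\rho'+\rho'')^{\otimes n}$ and using convexity and subadditivity, we get
\begin{equation}\label{mix}
\tilde E_F^\infty(\rho'+\rho'')\leq\tilde E_F^\infty(\rho')+\tilde E_F(\rho'')
\end{equation}
for positive operators $\rho'$ and $\rho''$ with finite EoF.

\medskip
\noindent\textbf{Entanglement cost.} $E_C(\rho)$ is the infimum of the rates $R$ such that LOCC protocols convert a maximally entangled state of Schmidt rank $\lceil e^{nR}\rceil$ into states $\tau_n$ with $\|\tau_n-\rho^{\otimes n}\|_1\to0$. See \cite{YKHL} for LOCC in infinite dimensions. The output of such a protocol lies in the closed convex hull of the pure states of Schmidt rank at most $\lceil e^{nR}\rceil$. Conversely, any finite mixture of these pure states can be prepared by teleportation.

We use three known facts about \emph{finite-dimensional} states.
\begin{itemize}
\item Formula (\ref{HHT}) holds \cite{HHT}.
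\item If $\frac12\|\rho-\sigma\|_1\leq\varepsilon\leq1$ and $\delta=\sqrt{\varepsilon(2-\varepsilon)}$, then by \cite[Corollary 4]{W}
\begin{equation}\label{winter}
|E_C(\rho)-E_C(\sigma)|\leq2\delta\ln\dim\HH_A+g(\delta).
\end{equation}
\item If $R<E_C(\rho)$, then the fidelity of $\tau_n$ with $\rho^{\otimes n}$ decays exponentially for any sequence of protocols of rate $R$ \cite{PG,Schmitt,Wy}. This is the exponential strong converse.
\end{itemize}

\section{The Alicki-Fannes-Winter technique for purifications}

\subsection{Basic lemmas}

Let $\Theta(X)=\Theta(X,X)$ be the diagonal of a sesquilinear map on amplitudes, for example $\Theta(X)=XX^*$. Given $X$, $Y$ and $\lambda>0$, put
\begin{equation}\label{Z}
M=\tfrac12(X+Y),\qquad N=\tfrac12(X-Y),\qquad Z_\pm=\lambda M\pm\lambda^{-1}N .
\end{equation}
The cross terms in $\Theta(M\pm N)$ and in $\Theta(Z_\pm)$ are the same. Hence
\begin{equation}\label{key}
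\Theta(X)+\Theta(Z_-)=\Theta(Y)+\Theta(Z_+)=\Theta(M)+\Theta(N)+\tfrac12\big(\Theta(Z_+)+\Theta(Z_-)\big).
\end{equation}
This is our form of (\ref{afw}). Linden, Popescu and Smolin \cite{LPS} used the related parallelogram identity to bound the entanglement of superpositions.

Denote by $\mathcal{L}(c)$ the class of lower semicontinuous functions $f:\St(\HH)\to[0,+\infty]$ such that
\begin{align*}
f(p\rho+(1-p)\sigma)&\geq pf(\rho)+(1-p)f(\sigma)-c\sqrt{p(1-p)},\\
f(p\rho+(1-p)\sigma)&\leq pf(\rho)+(1-p)f(\sigma)+c\sqrt{p(1-p)}
\end{align*}
for all states $\rho,\sigma$ and all $p\in(0,1)$. Such functions are locally almost affine in the sense of \cite{Sh}. Since $h(p)\leq2\sqrt{p(1-p)}$, errors proportional to the binary entropy are allowed. In homogeneous form the two inequalities read
\begin{equation}\label{LAA}
\tilde f(\rho)+\tilde f(\sigma)-c\sqrt{\Tr\rho\Tr\sigma}\leq\tilde f(\rho+\sigma)\leq\tilde f(\rho)+\tilde f(\sigma)+c\sqrt{\Tr\rho\Tr\sigma}.
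\end{equation}

For $f\in\mathcal L(c)$ put $F(X)=\tilde f(XX^*)$. This function is nonnegative and lower semicontinuous in the Hilbert-Schmidt norm, and $F(zX)=|z|^2F(X)$.

\begin{lemma}\label{par}
Let $f\in\mathcal L(c)$. For any amplitudes $X$ and $Y$,
\[
F\Big(\frac{X+Y}2\Big)+F\Big(\frac{X-Y}2\Big)\leq\frac{F(X)+F(Y)}2+5c\Big(\frac{\|X\|_2^2+\|Y\|_2^2}2\Big)^{3/4}\Big\|\frac{X-Y}2\Big\|_2^{1/2}.
\]
\end{lemma}

\begin{proof}
We use the notation (\ref{Z}). We may assume that $F(X)$ and $F(Y)$ are finite and that $M,N\neq0$. The identity
\[
(U+V)(U+V)^*+(U-V)(U-V)^*=2UU^*+2VV^*,
\]
together with (\ref{LAA}) and $f\geq0$, shows that $\{F<+\infty\}$ is a linear space. So $F(Z_\pm)<+\infty$.

Take $\lambda^2=\|N\|_2/\|M\|_2$ and put
\begin{align*}
r&=\tfrac12(\|X\|_2^2+\|Y\|_2^2)=\|M\|_2^2+\|N\|_2^2,\\
t&=\tfrac12(\|Z_+\|_2^2+\|Z_-\|_2^2)=2\|M\|_2\|N\|_2\leq r .
\end{align*}
Let $\omega$ be the operator in (\ref{key}) for $\Theta(X)=XX^*$. Apply the upper bound in (\ref{LAA}) to the first two decompositions of $\omega$ and average. By the Cauchy-Schwarz inequality,
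\[
\tilde f(\omega)\leq\tfrac12\big(F(X)+F(Y)\big)+\tfrac12\big(F(Z_+)+F(Z_-)\big)+c\sqrt{rt}.
\]
Now apply the lower bound in (\ref{LAA}) to the third decomposition. First separate $MM^*+NN^*$ from the rest, and then split each of the two parts. This gives
\[
\tilde f(\omega)\geq F(M)+F(N)+\tfrac12\big(F(Z_+)+F(Z_-)\big)-c\sqrt{rt}-\tfrac12ct-\tfrac12ct .
\]
The finite terms $F(Z_\pm)$ cancel. The remaining error is at most $3c\sqrt{rt}$. It remains to use $t\leq2\sqrt r\,\|N\|_2$ and $3\sqrt2<5$.
\end{proof}

The error in Lemma \ref{par} vanishes as $Y\to X$. This allows the lemma to be iterated. A similar dyadic argument appears in Kalton's work on quasi-linear maps \cite{Kalton}.

\begin{lemma}\label{jensen}
Let $f\in\mathcal L(c)$. Let $X$ be a random amplitude with $r=\E\|X\|_2^2<+\infty$, and let $w=\E\|X-\E X\|_2^2$. Then
\[
F(\E X)\leq\E F(X)+27c\,r^{3/4}w^{1/4}.
\]
\end{lemma}

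\begin{proof}
Take a sequence of independent copies of $X$. Let $\bar X_k$ be the mean of the first $2^k$ copies, and $\bar X_k'$ the mean of the next $2^k$. Then
\[
\bar X_{k+1}=\tfrac12(\bar X_k+\bar X_k'),\qquad \E\|\bar X_k\|_2^2\leq r,\qquad \E\big\|\tfrac12(\bar X_k-\bar X_k')\big\|_2^2=2^{-k-1}w .
\]
Lemma \ref{par}, the nonnegativity of $F$ and H\"older's inequality give
\[
\E F(\bar X_{k+1})\leq\E F(\bar X_k)+5c\,r^{3/4}(2^{-k-1}w)^{1/4}.
\]
Since $5\sum_{k\geq1}2^{-k/4}<27$, every $\E F(\bar X_k)$ obeys the claimed bound. By the strong law of large numbers, $\bar X_k\to\E X$ almost surely. Lower semicontinuity of $F$ and Fatou's lemma complete the proof.
\end{proof}

\subsection{The general result on convex hulls}

\begin{theorem}\label{hull}
Let $f\in\mathcal L(c)$ for some $c\geq0$. Then $\sco f(\rho)=\cco f(\rho)$ for every state $\rho$, with the value $+\infty$ allowed. In particular, $\sco f$ is lower semicontinuous on $\St(\HH)$.
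\end{theorem}

The scheme of averaging amplitudes over cells and repeating the step on the remainder is taken from \cite{MSZ}. Lemmas \ref{par} and \ref{jensen} replace the spectral estimates used there.

\begin{proof}
Let $X$ be a random amplitude with $\E\|X\|_2^2$ and $\E F(X)$ finite. Choose an increasing sequence of finite $\sigma$-algebras that generate the $\sigma$-algebra of $X$. Let $X_n$ be the corresponding conditional expectations of $X$. Each $X_n$ takes finitely many values, and $X_n\to X$ almost surely and in mean square. Since $\E(X-X_n)X_n^*=0$, we have
\begin{equation}\label{pyth}
\E XX^*=\E X_nX_n^*+\E(X-X_n)(X-X_n)^* .
\end{equation}

Apply Lemma \ref{jensen} on each atom of the $n$-th $\sigma$-algebra and sum, using H\"older's inequality. We obtain
\begin{equation}\label{head}
\E F(X_n)\leq\E F(X)+o(1).
\end{equation}
Lemma \ref{par}, H\"older's inequality and (\ref{head}) then give
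\[
\E F\big(\tfrac12(X+X_n)\big)+\tfrac14\,\E F(X-X_n)\leq\E F(X)+o(1).
\]
By lower semicontinuity and Fatou's lemma, the lower limit of the first term is at least $\E F(X)$. Therefore
\begin{equation}\label{rest}
\E F(X-X_n)\to0 .
\end{equation}

Now let $\mu$ be a measure with barycenter $\rho$ and $\int f\,d\mu<+\infty$, and let $\delta>0$. Put $X^{(0)}=\sqrt\varrho$, where $\varrho$ has distribution $\mu$. This is a random amplitude by (\ref{AY}). Using (\ref{head}) and (\ref{rest}), choose successively a conditional expectation $U^{(j)}$ of $X^{(j)}$ with finitely many values such that, with $X^{(j+1)}=X^{(j)}-U^{(j)}$,
\[
\E F(U^{(j)})\leq\E F(X^{(j)})+2^{-j}\delta,\qquad \E F(X^{(j+1)})+\E\|X^{(j+1)}\|_2^2\leq2^{-j}\delta .
\]
By (\ref{pyth}), $\rho=\sum_{j\geq0}\E\,U^{(j)}U^{(j)*}$ in the trace norm. This is a countable ensemble with average $\rho$. The mean of $f$ over it is
\[
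\sum_j\E F(U^{(j)})\leq\int f\,d\mu+4\delta .
\]
Hence $\sco f\leq\cco f$. The opposite inequality holds because every countable ensemble is a measure.
\end{proof}

\section{Applications to entanglement measures}

\subsection{The c-squashed entanglement}

The c-squashed entanglement \cite{Tucci,Yang} of a bipartite state is
\[
E_{csq}(\rho)=\frac12\inf\sum_kp_kI(A\!:\!B)_{\rho_k},
\]
where the infimum is over countable ensembles with average $\rho$. Its $m$-partite version is obtained by replacing $I(A\!:\!B)$ with the total correlation $\sum_{k=2}^mI(A_1\dots A_{k-1}\!:\!A_k)$.

\begin{corollary}\label{csq}
For any number of parties, $E_{csq}$ is lower semicontinuous on the set of all states. Its value does not change if countable ensembles are replaced by Borel probability measures, and the infimum over such measures is attained.
\end{corollary}

\begin{proof}
The mutual information belongs to $\mathcal L(2)$, so the total correlation belongs to $\mathcal L(2(m-1))$. Apply Theorem \ref{hull}.
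\end{proof}

\begin{remark}\label{EF}
The function $S(\rho_A)$ also belongs to $\mathcal L(2)$. For this function, Theorem \ref{hull} gives the lower semicontinuity of $E_F$ proved in \cite{MSZ}.
\end{remark}

\subsection{The regularized Entanglement of Formation}

The next bound can be small even when both states have very large energy.

\begin{proposition}\label{reg}
Let $G$ be a weight on $\HH_A$. Let $X$ and $Y$ be amplitudes of states in $\St(\HH_{AB})$ such that $X^*X=Y^*Y$ and $\|X\|_G,\|Y\|_G<+\infty$. Then
\[
|E_F^\infty(XX^*)-E_F^\infty(YY^*)|\leq\kappa+g(\kappa/2),\qquad\kappa=\|X+Y\|_G\|X-Y\|_G .
\]
\end{proposition}

\begin{proof}
We change one tensor factor at a time, as in \cite{LS,W}. We may assume that $X\neq\pm Y$.

By (\ref{HJW}), any decomposition of $(YY^*)^{\otimes n}$ has the form $\{Y^{\otimes n}\xi_x\}$, and then $\{X^{\otimes n}\xi_x\}$ is a decomposition of $(XX^*)^{\otimes n}$. Fix $i\in\{1,\dots,n\}$. For an amplitude $Z$ with $\|Z\|_G<+\infty$ put
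\[
W(Z)=X^{\otimes(i-1)}\otimes Z\otimes Y^{\otimes(n-i)},\qquad \Theta_x(Z)=\Tr_{B^n}W(Z)|\xi_x\rangle\langle\xi_x|W(Z)^* .
\]
It suffices to show that
\begin{equation}\label{step}
\sum_x\tilde S(\Theta_x(X))-\sum_x\tilde S(\Theta_x(Y))\leq\kappa+g(\kappa/2).
\end{equation}
Indeed, summing (\ref{step}) over $i$ bounds the difference of the average entanglements of the two decompositions by $n(\kappa+g(\kappa/2))$. The roles of $X$ and $Y$ can then be exchanged.

Let $A'$ consist of the systems $A_j$ with $j\neq i$, and put
\[
\mathcal C(Z)=\sum_x\tilde S(\Theta_x(Z))-\sum_x\tilde S(\Tr_{A_i}\Theta_x(Z))=\sum_x\tilde S(A_i|A')_{\Theta_x(Z)} .
\]
All sums are finite by concavity and (\ref{gibbs}). Moreover,
\[
|\mathcal C(Z)|\leq\tilde S((ZZ^*)_A)\leq\|Z\|_G^2 .
\]
The operator $\Tr_{A_i}\Theta_x(Z)$ depends on $Z$ only through $Z^*Z$. So the left side of (\ref{step}) equals $\mathcal C(X)-\mathcal C(Y)$.

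Take $\lambda^2=\|N\|_G/\|M\|_G$ in (\ref{Z}). Then $\|Z_+\|_G^2+\|Z_-\|_G^2=\kappa$. Identity (\ref{key}) for $\Theta=\|\cdot\|_2^2$ gives $\|Z_+\|_2=\|Z_-\|_2$, so $\|Z_+\|_2^2\leq\kappa/2$.

Now use (\ref{key}) for each $\Theta_x$. Apply the lower bound in (\ref{S}) for the conditional entropy to its first decomposition, and the upper bound to the second. Summing over $x$ and using the concavity of $\tilde h$, we get
\[
\mathcal C(X)+\mathcal C(Z_-)\leq\mathcal C(Y)+\mathcal C(Z_+)+g(\|Z_+\|_2^2).
\]
Since $\mathcal C(Z_+)-\mathcal C(Z_-)\leq\kappa$, this proves (\ref{step}).
\end{proof}

\subsection{The entanglement cost}

A \emph{local filter} is an operator $K=K_A\otimes K_B$, where $K_A$ and $K_B$ are contractions of finite rank. It defines the LOCC channel
\[
\Lambda_K(\rho)=K\rho K^*\oplus(1-\Tr K\rho K^*)\,|{\perp\perp}\rangle\langle{\perp\perp}|,
\]
where $|{\perp}\rangle$ is an additional basis vector on each side. The output of this channel is finite-dimensional. Put
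\[
\underline E(\rho)=\sup_KE_C(\Lambda_K(\rho)).
\]
This is a form of the universal extension of an entanglement measure introduced in \cite{Sh16}.

\begin{lemma}\label{easy}
For any state $\rho$ and any local filter $K$,
\begin{equation}\label{chain}
\tilde E_F^\infty(K\rho K^*)\leq\underline E(\rho)\leq E_C(\rho)\leq E_F^\infty(\rho).
\end{equation}
If $\frac12\|\rho-\sigma\|_1\leq\varepsilon\leq1$ and $\delta=\sqrt{\varepsilon(2-\varepsilon)}$, then
\begin{equation}\label{LLB}
E_F^\infty(\sigma)\geq E_C(\sigma)\geq\sup_K\big[E_C(\Lambda_K(\rho))-2\delta\ln(1+\operatorname{rank}K_A)-g(\delta)\big].
\end{equation}
\end{lemma}

\begin{proof}
Write $K\rho K^*=q\vartheta$, where $\vartheta$ is a state. Reading the flags of $\Lambda_K(\rho)^{\otimes n}$ locally gives $m$ copies of $\vartheta$, with $\E m=nq$. So
\[
E_F(\Lambda_K(\rho)^{\otimes n})\geq\E\,E_F(\vartheta^{\otimes m})\geq nq\,E_F^\infty(\vartheta).
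\]
Together with (\ref{HHT}) in finite dimensions, this gives the first inequality in (\ref{chain}). The second follows by applying $\Lambda_K^{\otimes n}$ to the output of a protocol for $\rho$.

For the third, take a countable pure-state ensemble for $\rho^{\otimes m}$ with finite average entanglement $E$, and let $\eta>0$. Consider a product of $l$ independent members of this ensemble. By the law of large numbers for the logarithms of the Schmidt coefficients, its mean weight outside the $\lceil e^{l(E+\eta)}\rceil$ largest coefficients tends to zero. Truncate each product to this rank, and keep finitely many products of total probability close to $1$. Teleportation then prepares $\rho^{\otimes ml}$ with vanishing error. Hence $E_C(\rho)\leq E/m$.

Inequality (\ref{LLB}) follows from (\ref{chain}) for $\sigma$, and from (\ref{winter}) applied to $\Lambda_K(\rho)$ and $\Lambda_K(\sigma)$.
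\end{proof}

We now state the assumption on $\rho$. Let $H_A$ and $H_B$ be positive operators that have orthonormal bases of eigenvectors. Let $\{|i\rangle\}$ be the product eigenbasis of $H=H_A\otimes I+I\otimes H_B$, with eigenvalues $E_i$. Let $\phi$ be a continuous, concave, increasing and unbounded function on $[0,+\infty)$ with $\phi(0)=0$. We say that $\rho$ satisfies the \emph{coherence condition} if $H_A$, $H_B$ and $\phi$ can be chosen so that
\begin{equation}\label{Q}
\Tr e^{-\phi(H_A)}<+\infty,\qquad Q\doteq\sum_{i,j}|\langle i|\sqrt\rho\,|j\rangle|^2\,\phi(|E_i-E_j|)^2<+\infty .
\end{equation}
Only differences of energies enter $Q$. The populations of the energy levels may decay arbitrarily slowly.

\begin{theorem}\label{cost}
Let $\rho\in\St(\HH_{AB})$ satisfy the coherence condition (\ref{Q}), and let $E_F(\rho)<+\infty$.

\smallskip
\noindent\textup{A)} $E_C(\rho)=E_F^\infty(\rho)=\underline E(\rho)$.

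\smallskip
\noindent\textup{B)} The local lower bound (\ref{LLB}) is faithful, that is, its right side tends to $E_C(\rho)$ as $\varepsilon\to0$. So $E_C$ and $E_F^\infty$, as functions on all of $\St(\HH_{AB})$, are lower semicontinuous at $\rho$.

\smallskip
\noindent\textup{C)} For any sequence of LOCC protocols of rate $R<E_F^\infty(\rho)$, the fidelity of the output with $\rho^{\otimes n}$ decays exponentially.
\end{theorem}

Before the proof we give three classes of states that satisfy (\ref{Q}).

\begin{example}\label{skew}
Suppose that $\Tr e^{-\beta H_A}<+\infty$ for some $\beta>0$, and take $\phi(x)=\beta x$. Then $Q=\beta^2\|[H,\sqrt\rho\,]\|_2^2$ is a multiple of the Wigner-Yanase skew information \cite{WY}. So every state with finite skew information satisfies (\ref{Q}), and in particular every stationary state does.

For instance, any mixture of the two-mode states $(|n,n+1\rangle+|n+1,n\rangle)/\sqrt2$ commutes with the total photon number and has $E_F\leq\ln2$. If the mixing distribution has infinite entropy, then both marginal entropies and the mutual information are infinite.
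\end{example}

\begin{example}
Let $H_A$ be the Hamiltonian of an $l$-mode oscillator, and take $\phi(x)=(l+1)\ln(1+x)$. Then (\ref{Q}) holds whenever the evolution of $\rho$ is H\"older continuous:
\[
\|e^{-itH}\rho\,e^{itH}-\rho\|_1=O(t^\alpha)\quad\text{as } t\to0^+,\ \text{ for some }\alpha>0 .
\]
Indeed, let $\Delta$ take the value $|E_i-E_j|$ with probability $|\langle i|\sqrt\rho\,|j\rangle|^2$. By (\ref{AY}), $\E|e^{it\Delta}-1|^2=O(t^\alpha)$. Averaging over $t\in[0,2/x]$ gives $\mathbb P(\Delta\geq x)=O(x^{-\alpha})$. Hence $Q<+\infty$.
\end{example}

\begin{example}
Let $\rho=\sum_ap_a|\varphi_a\rangle\langle\varphi_a|$ be a spectral decomposition, and let $\omega=\omega_A\otimes\omega_B$ be a product state whose support contains that of $\rho$. Restrict the spaces to the support of $\omega$. Take $H_A=-\ln\omega_A$, $H_B=-\ln\omega_B$ and $\phi(x)=x$. Let $\iota$ take the value $E_i+\ln p_a$ with probability $p_a|\langle i|\varphi_a\rangle|^2$. Then (\ref{Q}) holds if
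\[
\E\,\iota^2=\Tr\rho\,(\ln\rho-\ln\omega)^2<+\infty .
\]
Indeed, $\E\,\iota^2=\|V\|_2^2$ for the operator $V$ with entries
\[
\langle i|V|j\rangle=E_i\langle i|\sqrt\rho\,|j\rangle+\langle i|\sqrt\rho\ln\rho\,|j\rangle,
\]
and $Q=\|V-V^*\|_2^2\leq4\,\E\,\iota^2$.

If $\rho\leq C\omega$, then $\E e^{\iota}\leq C$ and $\E e^{-\iota}\leq1$, so $\E\,\iota^2<+\infty$. This applies to $\rho=(\Phi\otimes\Psi)(\rho_0)$, where $\rho_0$ is finite-dimensional and $\Phi$, $\Psi$ are arbitrary channels, because $\rho\leq\Phi(I)\otimes\Psi(I)$. Such a state also has finite EoF. So Theorem \ref{cost} holds for it with no further assumption.
\end{example}

\begin{proof}[Proof of Theorem \ref{cost}]
The right side of (\ref{LLB}) tends to $\underline E(\rho)$, so A implies B. If $R<\underline E(\rho)$, then $R<E_C(\Lambda_K(\rho))$ for some $K$. The channel $\Lambda_K^{\otimes n}$ does not decrease fidelity, so A and the finite-dimensional strong converse imply C.

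By Lemma \ref{easy}, it remains to show that $E_F^\infty(\rho)\leq\underline E(\rho)$. For a local filter $K$ and $Y=K\sqrt\rho$, the operator $YY^*=K\rho K^*$ is controlled by (\ref{chain}), while $Y^*Y\leq\rho$. We will choose $K$ so that Proposition \ref{reg} compares these two operators and $\rho-Y^*Y$ has small EoF.

\smallskip
\emph{Step 1. Choice of the filters.}
Let $(v,v')$ take the value $(E_i,E_j)$ with probability $|\langle i|\sqrt\rho\,|j\rangle|^2$, and put $\Delta=|v-v'|$. Then $\E\,\phi(\Delta)^2=Q$. Choose $\gamma\geq1$ so that $G=\phi(H_A)+\gamma I$ is a weight. Put $w=\phi+\gamma$, so that $G\otimes I\leq w(H)$.

Define $s_k$ by $\phi(1/s_k)=2^k$ for $k\geq1$. By concavity, $\phi$ is subadditive, $s_{k+1}\leq s_k/2$, and
\begin{equation}\label{phi}
2^k\min\{1,s_kx\}\leq\phi(x)\leq2^k\max\{1,s_kx\},\qquad x\geq0 .
\end{equation}
In particular, $\phi(x)e^{-2s_kx}\leq2^k$.

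The operator $K_k=e^{-s_kH}$ is a product of local contractions. Since $w(v)\leq\phi(v')+\phi(\Delta)+\gamma$, we have
\[
\|\sqrt\rho\,K_k\|_G^2\leq\E\,w(v)e^{-2s_kv'}<+\infty .
\]
So there is a product $P_k$ of finite rank local projectors, diagonal in the basis $\{|i\rangle\}$, such that
\begin{equation}\label{P}
\|(I-P_k)K_k\sqrt\rho\,\|_2\leq\|\sqrt\rho\,K_k(I-P_k)\|_G\leq2^{-k}.
\end{equation}
The operator $P_kK_k$ is a local filter. Put
\[
Y_k=P_kK_k\sqrt\rho,\qquad X_k=|Y_k|,\qquad L_k=(I-K_k^2)^{1/2}.
\]
Then $\|Y_k\|_2\to1$ and $X_k^*X_k=Y_k^*Y_k$. We also have the exact decomposition
\begin{equation}\label{split}
\rho=X_kX_k^*+\sqrt\rho\,K_k^2(I-P_k)\sqrt\rho+\sqrt\rho\,L_k^2\sqrt\rho .
\end{equation}

\smallskip
\emph{Step 2. We show that $\|X_k-Y_k\|_G^2=O(k2^{-k})$.}
The operator $D_k=K_k^{1/2}\sqrt\rho\,K_k^{1/2}$ is positive. By (\ref{phi}),
\[
\|K_k\sqrt\rho-D_k\|_2^2=\E\,e^{-s_kv}\big(e^{-s_kv/2}-e^{-s_kv'/2}\big)^2\leq\E\min\{1,s_k\Delta\}^2\leq4^{-k}Q .
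\]
Combining this with (\ref{P}) and the first inequality in (\ref{AY}), we get
\[
\|X_k-Y_k\|_2\leq(1+\sqrt2)\|Y_k-D_k\|_2=O(2^{-k}).
\]

Split the spectrum of $H$ at $T=2k/s_k$. By (\ref{phi}), $w(T)\leq2k2^k+\gamma$. Since $X_kX_k^*\leq\sqrt\rho\,K_k^2\sqrt\rho$, we obtain
\[
\|X_k-Y_k\|_G^2\leq w(T)\|X_k-Y_k\|_2^2+2\,\E\Big[\mathbf 1_{v>T}\,w(v)\big(e^{-2s_kv'}+e^{-2s_kv}\big)\Big].
\]
The first term is $O(k2^{-k})$. In the second term $w(v)\leq2\phi(v)$ once $2^k\geq\gamma$. There are two cases for $v>T$.
\begin{itemize}
\item If $v'\geq v/2$, both exponentials are at most $e^{-s_kv}$, and
\[
\phi(v)e^{-s_kv}\leq2^ks_kv\,e^{-s_kv}\leq2^k\cdot2k\,e^{-2k}\leq2k2^{-k}.
\]
\item If $v'<v/2$, then $\Delta>v/2>1/s_k$, so
\[
\phi(v)\leq2\phi(\Delta)\leq2^{1-k}\phi(\Delta)^2 .
\]
\end{itemize}
Since $Q<+\infty$, the second term is also $O(k2^{-k})$.

\smallskip
\emph{Step 3. Comparison of $X_kX_k^*$ and $Y_kY_k^*$.}
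We have
\[
\|Y_k\|_G^2\leq\gamma+2^km_k,\qquad m_k=2^{-k}\,\E\,\phi(v)e^{-2s_kv}.
\]
Fix $x>0$ and consider the series $\sum_k2^{-k}\phi(x)e^{-2s_kx}$.
\begin{itemize}
\item The terms with $s_kx\leq1$ are at most $2^{-k}\phi(x)\leq1$, and these bounds halve at each step. Their sum is at most $2$.
\item The terms with $s_kx>1$ are at most $s_kx\,e^{-2s_kx}\leq(s_kx)^{-1}<1$. Since $s_{k+1}\leq s_k/2$, their sum is also at most $2$.
\end{itemize}
Hence $\sum_km_k\leq4$, and therefore $km_k\to0$ along a subsequence. By Step 2, along this subsequence
\[
\|X_k+Y_k\|_G^2\,\|X_k-Y_k\|_G^2=O\big(km_k+k2^{-k}\big)\to0 .
\]
Apply Proposition \ref{reg} to $X_k/\|Y_k\|_2$ and $Y_k/\|Y_k\|_2$, and then use (\ref{chain}). Along the subsequence,
\begin{equation}\label{main}
\tilde E_F^\infty(X_kX_k^*)\leq\tilde E_F^\infty(Y_kY_k^*)+o(1)\leq\underline E(\rho)+o(1).
\end{equation}

\smallskip
\emph{Step 4. The last two terms in (\ref{split}) have vanishing EoF.}
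For the middle term this follows from (\ref{gibbs}) and (\ref{P}).

For the last term we use $E_F(\rho)<+\infty$. Fix a decomposition $\psi_x=\sqrt\rho\,\xi_x$ as in (\ref{HJW}) with $\sum_xe(\psi_x)<+\infty$. Put $\mathcal S(Z)=\sum_xe(Z\xi_x)$. Then
\[
\tilde E_F(ZZ^*)\leq\mathcal S(Z)\leq\|Z\|_G^2 .
\]
The parallelogram identity and (\ref{S}) give
\[
\mathcal S(Z+Z')\leq2\mathcal S(Z)+2\mathcal S(Z')+2\|Z\|_2^2+2\|Z'\|_2^2 .
\]
We have $\sqrt\rho\,L_k=L_k\sqrt\rho+[\sqrt\rho,L_k]$ and $\|L_k\sqrt\rho\,\|_2\to0$. So it suffices to prove that
\begin{equation}\label{two}
\|[\sqrt\rho,L_k]\|_G\to0\qquad\text{and}\qquad\mathcal S(L_k\sqrt\rho)\to0 .
\end{equation}

Since $(\sqrt a-\sqrt b)^2\leq|a-b|$,
\[
\|[\sqrt\rho,L_k]\|_G^2\leq\E\,w(v)\,\big|e^{-2s_kv}-e^{-2s_kv'}\big| .
\]
The integrand tends to zero pointwise. With $u=\min\{v,v'\}$, it is at most
\[
2\big(\phi(u)+\phi(\Delta)+\gamma\big)e^{-2s_ku}\min\{1,s_k\Delta\}\leq4\phi(\Delta)+2\gamma,
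\]
by (\ref{phi}). Dominated convergence proves the first relation in (\ref{two}).

For the second relation, use the expansion $\sqrt{1-z}=\sum_{j\geq1}c_j(1-z^j)$ on $[0,1]$. Here $c_j>0$, $\sum_jc_j=1$ and $\sum_{j>m}c_j=\binom{2m}m4^{-m}\leq m^{-1/2}$. The operator $\sum_{j\leq m}c_j(I-K_k^{2j})$ is a contraction and a sum of $m+1$ product operators. Its distance from $L_k$ in the operator norm is at most $m^{-1/2}$. Applying it to the best approximation of $\psi$ of Schmidt rank $m$, we find
\[
t_{m(m+1)}(L_k\psi)\leq2t_m(\psi)+2\|\psi\|^2/m .
\]
Let $T_m=\sum_xt_m(\psi_x)$. By (\ref{tails}), $\sum_mT_m/m<+\infty$. For $2m^2\leq r<2(m+1)^2$ we have
\[
\sum_xt_r(L_k\psi_x)\leq\min\big\{\|L_k\sqrt\rho\,\|_2^2,\;2T_m+2/m\big\},
\]
and the sum of $1/r$ over this range of $r$ is at most $3/m$. By dominated convergence,
\[
\sum_{r\geq1}\frac1r\sum_xt_r(L_k\psi_x)\to0 .
\]
The upper bound in (\ref{tails}) now gives the second relation in (\ref{two}).

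\smallskip
Finally, apply (\ref{mix}) to (\ref{split}) with $\rho'=X_kX_k^*$. By (\ref{main}) and Step 4, $E_F^\infty(\rho)\leq\underline E(\rho)$.
\end{proof}

\begin{remark}
The conclusions of Theorem \ref{cost} also hold under the assumption $S(\rho_A)<+\infty$ of \cite{YKHL}, without (\ref{Q}). Restrict $\HH_A$ to the support of $\rho_A$ and take $G=I-\ln\rho_A$. Let $Y_k=P_k\sqrt\rho$ and $X_k=|Y_k|$, where $P_k\uparrow I$ are products of finite rank local projectors commuting with $G$. Then $Y_k\to\sqrt\rho$ in $\|\cdot\|_G$. The same is true for $X_k$, because $X_k\to\sqrt\rho$ in $\|\cdot\|_2$ and $X_kX_k^*\leq\rho$. Also $\Tr G(\rho-X_kX_k^*)_A\to0$. So Proposition \ref{reg} and (\ref{mix}) apply as above.
\end{remark}

\subsection{States with infinite Entanglement of Formation}

If $E_F(\rho)=+\infty$, then $E_F^\infty(\rho)=+\infty$, and (\ref{HHT}) asserts that the cost is infinite. The next theorem identifies what this assertion requires.

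\begin{theorem}\label{equiv}
The following statements are equivalent.

\smallskip
\noindent\textup{(i)} Formula (\ref{HHT}) holds for every state satisfying the coherence condition (\ref{Q}).

\smallskip
\noindent\textup{(ii)} There is a constant $C$ such that $E_F(\rho)\leq C(E_C(\rho)+1)$ for all bipartite states in all finite dimensions.
\end{theorem}

\begin{proof}
Assume (ii), and let $P_k\uparrow I$ be products of finite rank local projectors. By Remark \ref{EF} and (\ref{chain}), every state satisfies
\[
E_F(\rho)\leq\liminf_k\tilde E_F(P_k\rho P_k)\leq C(\underline E(\rho)+1).
\]
So if $E_F(\rho)=+\infty$, both sides of (\ref{HHT}) are infinite. Otherwise Theorem \ref{cost} applies. This proves (i).

Now assume that (ii) fails. For a finite-dimensional state $\rho_k$ put $a_k=E_F(\rho_k)$ and $b_k=E_C(\rho_k)+1$. By (\ref{HHT}) there is $d_k\geq0$ such that $E_F(\rho_k^{\otimes m})\leq mb_k+d_k$ for all $m$. We can choose states $\rho_1,\rho_2,\dots$ on systems $A_kB_k$ successively so that
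\[
a_k\geq2^kb_k,\qquad a_{k+1}\geq2a_k,\qquad a_k\geq k\sum_{1\leq j<k}d_j .
\]
Put $p_k=1/(ka_k)$ for $k\geq1$. Then $p_kb_k\leq2^{-k}/k$ and $\sum_{k\geq1}p_k<1$. Give the remaining weight $p_0$ to a pure product state $\rho_0$, and let
\[
\rho=\bigoplus_{k\geq0}p_k\rho_k\quad\text{on}\quad\Big(\bigoplus_k\HH_{A_k}\Big)\otimes\Big(\bigoplus_k\HH_{B_k}\Big).
\]
This state commutes with $H$ for $H_A=\bigoplus_k(k+\ln\dim\HH_{A_k})I_{A_k}$ and $H_B=0$. So it satisfies (\ref{Q}) by Example \ref{skew}. The label $k$ can be read locally, and hence
\[
E_F(\rho)\geq\sum_{k\geq1}p_ka_k=\sum_{k\geq1}\frac1k=+\infty .
\]

It remains to show that $E_C(\rho)<+\infty$. To prepare $\rho^{\otimes n}$, the parties first sample the $n$ labels together. Let $k_n$ be the largest $k$ with $a_k\leq n$, so that $k_n\to\infty$. Fix $l$ and consider three ranges of labels.
\begin{itemize}
\item A label greater than $k_n$ occurs with probability at most $n\sum_{k>k_n}p_k\leq2/k_n$. This event is counted as an error.
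\item The copies with labels at most $l$ are prepared by finite-dimensional protocols with vanishing error. A total rate $1$ suffices, since $\sum_{k\geq1}p_kb_k<1$.
\item The EoF of the copies with labels in $(l,k_n]$, averaged over the labels, is at most
\[
n\sum_{l<k<k_n}p_kb_k+\sum_{1\leq k<k_n}d_k+np_{k_n}a_{k_n}\leq n\big(2^{-l}+2/k_n\big).
\]
Truncate the vectors of an optimal ensemble to Schmidt rank $\lceil e^n\rceil$. By the last inequality in (\ref{tails}) and concavity of the square root, the mean error in trace distance is at most $(2^{-l}+2/k_n)^{1/2}$.
\end{itemize}
So at any rate greater than $2$, the upper limit of the optimal error is at most $2^{-l/2}$. Since $l$ is arbitrary, $E_C(\rho)\leq2$, while $E_F^\infty(\rho)=+\infty$. Thus (i) fails.
\end{proof}

Statement (ii) is a weak form of additivity of the EoF, and we do not know whether it is true. By Theorem \ref{equiv}, any proof of (\ref{HHT}) for all states would also prove (ii). It also remains open whether finiteness of $E_F(\rho)$ alone implies (\ref{HHT}).

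\end{document}
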